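# The Price of Locating Facilities Before Connecting Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

The framework of Eisenbrand, Grandoni, Rothvoß and Schäfer for connected facility location first solves the unconnected problem and then opens a random subset of the facilities found. We determine how far its approximation ratio of 4.00 can be lowered. Suppose that the unconnected problem is solved exactly, the best subset of its facilities is chosen, and this subset is connected optimally. Then the worst-case ratio is exactly $(25+8\sqrt{10})/15\approx3.353$. We also give the exact ratio for every approximation factor of the first step. For single-sink rent-or-buy with facilities opened at clients only, the ratio is $16/7$. For tours it tends to $2+\sqrt2$ as the demand grows relative to the price of the core. The matching upper bounds are existential, and rest on a core connection game with correlated marks.

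We also study the approximation scheme that the framework uses when the demand is small. We locate the demand at which the problems become NP-hard. Beyond that point there is no efficient scheme unless FPT = W[1], and the exponent of the known scheme is nearly optimal if 3SAT needs nearly exponential time.

## 1 Introduction

Networks are often planned in two phases. First, sites are chosen so that every customer has one nearby. Later, some of these sites are equipped and linked by an expensive backbone. We ask how much is lost by ignoring the backbone in the first phase.

The model is the *connected facility location problem* (CFL). An instance consists of a graph $G=(V,E)$ with edge costs $c$ and shortest path distances $\ell$, facilities $\mathcal F\subseteq V$ with opening costs $f$, a multiset $\mathcal D$ of unit-demand clients in $V$, and a parameter $M\ge1$. We seek a nonempty set $F\subseteq\mathcal F$ and a tree $T$ containing $F$ that minimize
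$$\sum_{i\in F}f(i)+M\,c(T)+\sum_{j\in\mathcal D}\ell(j,F).$$
For an optimal solution $(F^*,T^*)$ with assignment $\sigma^*$, we denote the three terms by $O^*,S^*,C^*$ and their sum by $Z^*$. In *single-sink rent-or-buy* (SROB), $\mathcal F=V$ and $f=0$. In *$k$-CFL*, at most $k$ facilities may be opened. In *tour-CFL*, $T$ is a tour.

Eisenbrand et al. [4] compute a solution $U=(F_U,\sigma_U)$ of the unconnected problem with a black box. They then sample clients, open the facilities that serve these clients in $U$, and connect them. We call an algorithm *two-phase* if it opens only facilities that serve clients in $U$, however it selects and connects them. Let $Z(U)$ be the least cost of such a solution. When $r=|\mathcal D|/M$ is bounded, Eisenbrand et al. use an approximation scheme instead. It runs in time $n^{O(r/\varepsilon)}$ on inputs of size $n$.

**Our Results.** We determine the supremum of $Z(U)/Z^*$ over all CFL instances and all $\rho$-approximate solutions $U$. It equals
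$$R(\rho)=2+\rho+\frac{2(1+\rho)}{3+2\rho+2\sqrt{(1+\rho)(4+\rho)}}. \tag{1}$$
In particular, no two-phase algorithm can guarantee a ratio below $R(1)\approx3.353$, even with an exact black box and unlimited running time. This needs no complexity assumption. Table 1 includes the other variants.

| Problem | Ratio in [4] | Analysis of [4] with exact subroutines | Limit (this paper) |
|---|---|---|---|
| CFL | 4.00 | 3.62 | $(25+8\sqrt{10})/15\approx3.353$ |
| SROB | 2.92 | 2.53 | $16/7\approx2.286$ |
| $k$-CFL | 6.85 | 3.62 | $(25+8\sqrt{10})/15\approx3.353$ |
| tour-CFL | 4.12 | 3.74 | $2+\sqrt2\approx3.414$ |

*Table 1: Worst-case value of $Z(U)/Z^*$ for optimal $U$. For SROB, $U$ serves each client at its own vertex. The limit for tours is for $|\mathcal D|/M\to\infty$.*

The bad examples are stars and cycles. Most of the work lies in proving that nothing is worse. To this end, we show that on any tree the clients can be marked in a correlated way so that the expected flow is small on all edges simultaneously. The marking depends on the optimal core, so it does not give a polynomial-time algorithm.

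Our second result applies to all algorithms. The tree problems are trivial for $r\le2$. For every bound $r_0>2$ on $r$, they are NP-hard and have no approximation scheme with running time $f(\varepsilon)n^{O(1)}$ unless FPT = W[1]. For tours the transition is at $4$. Moreover, the exponent $r/\varepsilon$ cannot be replaced by $(r/\varepsilon)^{1-\delta}$ under the following hypothesis.

> **(H)** There is no $\delta>0$ such that 3SAT with $N$ clauses can be decided in time $2^{O(N^{1-\delta})}$.

Hypothesis (H) is a weakening of the exponential time hypothesis. We avoid the latter because refutations of it have recently been claimed; see the discussion in [1].

**Previous and Related Work.** Random sampling for SROB is due to Gupta, Kumar and Roughgarden [10]. Core detouring was introduced in [4] and developed further in [7]. With a better Steiner tree algorithm it gives 2.80 for SROB (see [6]). Grandoni and Rothvoß [8] obtained 3.19 for CFL by building a tree on sampled clients *before* solving a facility location instance. Since $3.19<R(1)$, our result shows that leaving the two-phase framework was necessary.

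Guha and Khuller [9] proved a hardness of 1.463 for facility location, which carries over to CFL. For the unconnected problem this factor is now attained (see [11]). A hardness of 1.278 for SROB is given in [8]. We are not aware of earlier lower bounds specific to two-phase algorithms, or of any for bounded $|\mathcal D|/M$.

The closest question in spirit is studied by Blauth, Neuwohner, Puhlmann and Vygen [2], who bound the loss of the best master route solution for the a priori TSP. Lemma 2 below is a probabilistic form of Kolen's theorem that the facility location LP is integral on trees [12]. The use of quasi-linear PCPs to bound the exponent of an approximation scheme follows Marx [13].

**Organization of Paper.** Section 2 analyzes the correlated game. Section 3 contains the lower bounds for constant $|\mathcal D|/M$ and can be read independently. Section 4 determines the limit for CFL and SROB, and Section 5 treats the other two problems. Section 6 lists open questions.

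## 2 Correlated Core Connection Games

Let $\mathcal T$ be a tree with edge weights $w\ge0$. Every client is located at a node of $\mathcal T$, and $d(j,k)$ is the tree distance between clients $j$ and $k$. Client $k$ also has an *exit cost* $g_k\ge0$. If a nonempty set $Y\subseteq\mathcal D$ is marked, the cost of the game is
$$X(Y)=\sum_{j\in\mathcal D}\min_{k\in Y}\,\bigl(d(j,k)+g_k\bigr).$$

Fix $p\le1/3$ with $p|\mathcal D|\ge1$. The *mass* of a set $A$ of clients is $p|A|$. An edge $e$ splits the clients into two sides, and $m_e$ denotes the smaller of their masses. Put
$$s(z)=z(1-z),\qquad \beta=\frac{2+\sqrt2}{4},\qquad \lambda(m)=\begin{cases}s(m)&\text{if }m\le\beta,\\ 1/8&\text{if }m>\beta.\end{cases}$$
Note that $s(z)\ge1/8$ if and only if $1-\beta\le z\le\beta$. We write $z^+=\max\{z,0\}$.

**Theorem 1.** *There is a random nonempty set $Y$ with $\Pr(k\in Y)=p$ for every client $k$ and*
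$$E[X(Y)]\le\sum_k g_k+\frac2p\sum_e\lambda(m_e)\,w(e).$$

The last term is at most $w(\mathcal T)/(2p)$. The corresponding term for independent marks in [4] is $0.807\,w(\mathcal T)/p$.

We first solve a fractional version of the game. A *plan* is a matrix $x$ with $0\le x_{jk}\le p$ and $\sum_kx_{jk}=1$ for every $j$. It is *balanced* if also $\sum_jx_{jk}=1$ for every $k$. View each edge as two opposite arcs. The *load* of an arc is $p\sum x_{jk}$, where the sum is over all $(j,k)$ such that the path from $j$ to $k$ uses the arc.

**Lemma 1.** *There is a balanced plan in which both arcs of every edge $e$ have load at most $\lambda(m_e)$.*

*Proof.* We may assume that the clients are exactly the leaves and that all other nodes have degree three. To achieve this, attach each client by a new edge, delete branches without clients, split nodes of higher degree, and suppress nodes of degree two. Every nontrivial split of the clients by an old edge is still induced by a new edge.

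Call an edge *heavy* if $m_e>\beta$. The heavy edges form a subtree, which we call the *skeleton*. If there are none, the skeleton is a single inner node whose three branches each contain at most half of the clients. A *block* is the client set of a component that remains when the nodes of the skeleton are removed. Each block has mass at most $\beta$ and is a smaller side of the edge that joins it to the skeleton.

*Inside a block.* Let $A$ be a block of mass $a$. Set $x_{jk}=p$ for all $j,k\in A$. Each client of $A$ is then left with a *request* of $1-a$, which it must place in other blocks.

A client $j\notin A$ may *place* an amount $z_j\le a$ in $A$. This means that $x_{jk}=pz_j/a$ for all $k\in A$. The *intake* of $A$ is $p\sum_{j\notin A}z_j$, and we will keep it at most $s(a)$.

This takes care of all edges that are not heavy. Indeed, consider an edge that cuts off a part of $A$ of mass $m\le a$. Its outward load is $m(1-m)$, and its inward load is at most $(a-m)m+(m/a)s(a)=m(1-m)$.

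Two blocks $A,B$ of masses $a,b$ may *exchange* an amount $\xi\in[0,ab]$. This means that each client of $A$ places $\xi/a$ in $B$ and each client of $B$ places $\xi/b$ in $A$. Both intakes grow by $\xi$. We will use the identity $s(a)+s(b)-2ab=s(a+b)$.

*No heavy edges.* There are three blocks. Their masses satisfy $a_1+a_2+a_3\ge1$, and each is at most the sum of the other two. Let blocks 1 and 2 exchange
$$\xi_{12}=\tfrac12\bigl(s(a_1)+s(a_2)-s(a_3)\bigr),$$
and treat the other pairs symmetrically. This places all requests and gives block $i$ intake $s(a_i)$.

We have $\xi_{12}\le a_1a_2$, because $a_1+a_2\ge\max\{a_3,1-a_3\}$ implies $s(a_1+a_2)\le s(a_3)$. It remains to check $\xi_{12}\ge0$. If $a_1,a_2\ge1/2$, then $s(a_1)+s(a_2)\ge1/4\ge s(a_3)$. Otherwise, say $a_1<1/2$, and then
$$s(a_3)-s(a_2)=(a_3-a_2)(1-a_2-a_3)\le s(|a_3-a_2|)\le s(a_1).$$

*Heavy edges.* Now requests travel along the skeleton and never turn back. Define
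$$\tau(u)=\tfrac12\bigl((\tfrac12-u)^+\bigr)^2,\qquad \bar\tau(z)=\tfrac18-\tau(z).$$
Thus $\bar\tau(z)=s(z)/2$ for $z\le1/2$, and $\bar\tau(z)=1/8\ge s(z)/2$ for $z\ge1/2$. For all $z,u\ge0$,
$$\bigl(s(z)/2-zu\bigr)^+\le\tau(u)-\tau(u+z), \tag{2}$$
$$\bar\tau(z)-zu\le\tau(u). \tag{3}$$
Inequality (2) is Jensen's inequality for $(\frac12-v)^+$ on the interval $[u,u+z]$. It implies (3) for $z\le1/2$, and the case $z=1/2$ implies (3) for larger $z$.

The *profile* of a family of requests $(\delta_j)$ is $P(u)=p\sum_j(\delta_j-u)^+$. The family is *admissible* if $P(u)\le\tau(u)$ for all $u\ge0$. In that case every request is at most $1/2$, and the family causes load $P(0)\le1/8$.

We construct an admissible family on every heavy arc. The family leaving a node $v$ along an edge will depend only on the families entering $v$ along its other edges. Since the skeleton is a tree, we can proceed by induction. There are three cases.

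**(A) Three heavy edges at $v$.** Order these edges cyclically, and forward each incoming family along the next edge.

**(B) Two heavy edges and a block $A$ of mass $a$.** We treat the two directions of travel separately. In each direction, every client of $A$ sends out the request $(1-a)/2$. These new requests have profile $(s(a)/2-au)^+$.

An incoming request $\delta_j$ places $z_j=\min\{a,(\delta_j-t)^+\}$ in $A$ and forwards the rest. Here $t\ge0$ is the least value for which $p\sum_jz_j\le s(a)/2$. So the intake from both directions together is at most $s(a)$.

Let $P$ be the incoming profile. For $u\ge t$, the forwarded requests have profile $P(u+a)\le\tau(u+a)$, and (2) shows that the outgoing profile is at most $\tau(u)$. For $u<t$, we have $t>0$ and hence $p\sum_jz_j=s(a)/2$. Every request that was reduced is still at least $t$. So the forwarded requests have profile $P(u)-s(a)/2$, and the outgoing profile is at most $P(u)\le\tau(u)$.

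**(C) One heavy edge and blocks $A,B$ of masses $a\le b$.** Here $a+b>\beta$. Put
$$\xi=\tfrac12\bigl(s(a)+s(b)-\tfrac18\bigr),\qquad q_A=s(a)-\xi,\qquad q_B=s(b)-\xi,$$
so that $q_A+q_B=1/8$. We claim that
$$0\le\xi\le ab,\qquad 0\le q_A\le\bar\tau(a),\qquad 0\le q_B\le\bar\tau(b). \tag{4}$$

Since $b>\beta/2>1-\beta$, we have $s(b)\ge1/8$. This gives $\xi\ge0$ and $q_A\le s(a)/2\le\bar\tau(a)$. The bound $\xi\le ab$ follows from $s(a+b)\le1/8$.

If $s(a)\ge1/8$, then likewise $q_B\le\bar\tau(b)$. Otherwise $a<1-\beta$, so $b>1/2$ and $a+b<1$. Then $s(b)-s(a)=(b-a)(1-a-b)\le s(a+b)\le1/8$, which gives $q_B\le1/8=\bar\tau(b)$. Finally, $q_A$ and $q_B$ are at most $1/8$ and sum to $1/8$, so both are nonnegative. This proves (4).

Let the blocks exchange $\xi$, and send their remaining requests along the heavy edge. These have profile
$$(q_A-au)^++(q_B-bu)^+=\max\{0,\ q_A-au,\ q_B-bu,\ \tfrac18-(a+b)u\}.$$
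This is at most $\tau(u)$, by (4) and by (3) applied with $z=a$, $b$ and $a+b$.

Each incoming request $\delta_j\le1/2<a+b$ must be placed completely in $A\cup B$. The part placed in $A$ can be any number in $[(\delta_j-b)^+,\min\{\delta_j,a\}]$. So, if $P$ is the incoming profile, the additional intake of $A$ can be any number in $[P(b),\,P(0)-P(a)]$. Both intake bounds hold if this number lies in the nonempty interval $[P(0)-q_B,\,q_A]$. The two intervals meet, because (4) gives $P(b)\le\tau(b)\le q_A$ and $P(a)\le\tau(a)\le q_B$.

In this way all requests are placed. A client places something in each other block at most once, and its requests never return to its own block. We therefore have a plan with the required loads.

*Balancing.* Among all plans with the required loads, choose one that minimizes $\sum_k|\pi_k-1|$, where $\pi_k=\sum_jx_{jk}$. Suppose that it is not balanced. The differences of opposite loads form a flow with supply $p(1-\pi_k)$ at client $k$. Hence there is a path from some $k'$ with $\pi_{k'}<1$ to some $k$ with $\pi_k>1$ on which every arc has larger load than its reverse. So all arcs of the path from $k$ to $k'$ have slack.

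Since $\pi_k>\pi_{k'}$, some $j$ has $x_{jk}>x_{jk'}$. Move a small amount from $x_{jk}$ to $x_{jk'}$. Loads increase only on the path from $k$ to $k'$, and the objective decreases. This is a contradiction. ∎

Next we turn a plan into marks at no loss.

**Lemma 2.** *There is a random nonempty set $Y$ with $\Pr(k\in Y)=p$ for all $k$ such that, for every plan $x$ and every client $j$,*
$$E\Bigl[\min_{k\in Y}\,(d(j,k)+g_k)\Bigr]\le\sum_kx_{jk}\bigl(d(j,k)+g_k\bigr).$$

*Proof.* Attach a new leaf $\hat k$ to the node of client $k$ by an edge of weight $g_k$. Let $d'$ be the distance in the extended tree. Root this tree, and number the clients by nondecreasing distance of $\hat k$ from the root. A *ball* is a set $B=\{k:d'(v,\hat k)\le t\}$, where $v$ is a node and $t\ge0$.

We choose sets $J_1,J_2,\ldots\subseteq[0,1)$ of measure $p$, each a finite union of half-open intervals. We maintain that, for every ball $B$, the union of the $J_i$ chosen so far with $i\in B$ has measure $\min\{1,pn_B\}$, where $n_B$ is the number of these sets.

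To choose $J_k$, let
$$\varphi(\omega)=\min\{d'(\hat k,\hat i): i<k,\ \omega\in J_i\},$$
with $\min\emptyset=\infty$. Let $J_k$ be a set of measure $p$ on which $\varphi$ is at least as large as anywhere outside it.

Consider a ball $B\ni k$ with center $v$ and radius $t$. Let $u$ be the lowest common ancestor of $v$ and $\hat k$, and put $t'=t-d'(v,u)+d'(\hat k,u)$. We claim that, for $i<k$, we have $i\in B$ if and only if $d'(\hat k,\hat i)\le t'$.

If $\hat i$ is not a descendant of $u$, the paths from $v$ and $\hat k$ to $\hat i$ both pass through $u$, and the claim follows. If $\hat i$ is a descendant of $u$, then $d'(u,\hat i)\le d'(u,\hat k)$. In that case both conditions hold, because $d'(v,\hat i)\le d'(v,\hat k)\le t$ and $d'(\hat k,\hat i)\le2d'(u,\hat k)\le t'$.

So the part of $[0,1)$ that $B$ has not yet covered is $\{\varphi>t'\}$. This set either contains $J_k$ or is contained in it, and the invariant is maintained.

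Now draw $\omega\in[0,1)$ uniformly and let $Y=\{k:\omega\in J_k\}$. This set is nonempty since $p|\mathcal D|\ge1$. It misses a ball $B$ with probability $(1-p|B|)^+\le\sum_{k\notin B}x_{jk}$. Integrating over the radius of the ball around the node of $j$ proves the lemma. ∎

*Proof of Theorem 1.* Apply Lemma 2 to the plan of Lemma 1 and sum over $j$. Since the plan is balanced, the exit costs contribute $\sum_kg_k$. An edge $e$ contributes $w(e)/p$ times the sum of its two loads. ∎

## 3 Lower Bounds for Constant $|\mathcal D|/M$

In this section, $\theta=1$ for SROB, CFL and $k$-CFL, and $\theta=2$ for tour-CFL.

**Theorem 2.** *If $|\mathcal D|/M\le2\theta$, some optimal solution opens a single facility. For every rational $r_0>2\theta$ there is an $\varepsilon_0>0$ such that the following hold.*

*(a) On instances with $|\mathcal D|/M\le r_0$ the problem is NP-hard. Unless FPT = W[1], it has no approximation scheme with running time $f(\varepsilon)n^{O(1)}$ for a computable $f$.*

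*(b) Assume (H). Fix $\delta\in(0,1)$ and integers $a,b\ge0$, not both zero. For $t\in\mathbb N$, let $r=r_0t^a$ and $\varepsilon=\varepsilon_0t^{-b}$. No algorithm, given $t$ and an instance with $|\mathcal D|/M\le r$, finds a $(1+\varepsilon)$-approximation in time $2^{t^{O(1)}}n^{O((r/\varepsilon)^{1-\delta})}$.*

Part (b) covers fixed $r$ and fixed $\varepsilon$. With $a=b=1$ it also excludes an exponent $O(r+1/\varepsilon)$.

We reduce from set systems on a universe $\mathcal U$ whose sets are divided into $K$ groups. We assume that no group is empty and that every element lies in some set. A system is *coverable* if one set from each group suffices to cover $\mathcal U$. It is *$\gamma$-uncoverable* if every family of at most $(1+\gamma)K$ sets misses at least $\gamma|\mathcal U|$ elements. The following lemma uses standard ideas and is proved in the Appendix.

**Lemma 3.** *(a) Distinguishing coverable from $\frac1{10K}$-uncoverable systems is NP-hard, and W[1]-hard with parameter $K$. This remains true if $K$ must be a multiple of a fixed integer.*

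*(b) There is a constant $\gamma>0$ with the following property. For every 3SAT formula with $N_0$ clauses there is an $N$ with $N_0\le N\le N_0\log^{O(1)}N_0$ such that, for every $K\le N$, a system with $K$ groups can be built in time $2^{O(N/K)}N^{O(1)}$. It is coverable if the formula is satisfiable, and $\gamma$-uncoverable otherwise.*

For $r>2\theta$, put $q=\max\{2,\lfloor r/(2\theta)\rfloor\}$ and $\kappa=\min\{1,(r-2\theta)/2\}$. Let $L=q-1$ for trees and $L=q$ for tours. Then $L=\Theta(r)$ and $\theta q+\kappa L\le r$.

**Lemma 4.** *From a system with $K=Lm$ groups one can build an instance with $\mathcal F=V$, $f=0$ and $|\mathcal D|/M\le r$, together with a number $Z_0$, in time polynomial in $1/\kappa$ and the size of the system. If the system is coverable, then $Z^*\le Z_0$. If it is $\gamma$-uncoverable, then $Z^*\ge(1+\gamma\kappa/(16m))Z_0$.*

*Proof.* Duplicate all elements equally often so that $|\mathcal U|\ge4L$. Let $M=\lceil|\mathcal U|/(\kappa L)\rceil$ and $H=6m$. Then $M\ge4$ and $\kappa LM/2\le|\mathcal U|\le LM$. The graph has three kinds of vertices.

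- There are *junctions* $z_0,\dots,z_K$, where $z_K=z_0$ for tours. The $q$ junctions $z_0,z_m,z_{2m},\dots$ are *anchors* and hold $\theta M$ clients each.
- Each set of group $i$ is a vertex, joined to $z_{i-1}$ and $z_i$ by unit edges.
- Each element is a vertex with one client, joined by edges of length $H$ to the sets containing it.

We have $|\mathcal D|/M\le\theta q+\kappa L\le r$. Put $Z_0=2KM+H|\mathcal U|$, so that $Z_0\le8KM$. If the system is coverable, the path or tour through the junctions and the covering sets gives a solution of cost $Z_0$.

Now consider any solution. Opening an anchor $z$ lengthens the core by at most $\theta\ell(z,F)$ and saves $\theta M\ell(z,F)$. So we may assume that all anchors are open. For trees, we may also assume that every vertex of $T$ is open. Let $\nu$ be the number of open sets and $x$ the number of open elements. We claim that
$$c(T)\ge2K+(\nu-K)^++xH/2. \tag{5}$$

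Suppose that $T$ is a tour. Distinct anchors are at distance at least $2m$, and distinct sets at distance at least $2$. An element is at distance at least $H$ from every other vertex. Shortcut $T$ to the anchors and open elements. Each step then pays for $m$ per anchor endpoint and $H/2$ per element endpoint, so $c(T)\ge2K+xH$. If $\nu>K$, shortcutting to the open sets and elements similarly gives $c(T)\ge2\nu+xH$.

Suppose that $T$ is a tree, with $y\ge x$ edges of length $H$. Deleting the elements from $T$ leaves at most $y+1$ components, and the anchors in each component are consecutive. So at most $y$ pairs of consecutive anchors are separated. Between any other consecutive pair, $T$ contains all junctions and a set from every group. Hence $T$ has at least $K+1-ym$ junctions, and $\nu\ge\max\{K,\nu\}-ym$. Counting the edges of $T$ gives
$$c(T)\ge K+\max\{K,\nu\}-2ym+y(H-1),$$
which implies (5).

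Let $u$ be the number of elements missed by the open sets. The element clients pay at least $H|\mathcal U|+u-x(H+1)$. Since $MH/2\ge H+1$, the solution costs at least $Z_0+M(\nu-K)^++u$. For a $\gamma$-uncoverable system, the excess over $Z_0$ is therefore at least
$$\gamma\min\{KM,|\mathcal U|\}=\gamma|\mathcal U|\ge\frac{\gamma\kappa LM}2\ge\frac{\gamma\kappa}{16m}Z_0.\qquad∎$$

*Proof of Theorem 2.* Open only $\sigma^*(k)$, for a uniformly random client $k$, and route all clients along $T^*$. Any cut separates two independent random clients with probability at most $1/2$. So their expected distance along a tree $T^*$ is at most $c(T^*)/2$. On a circle of length $c(T^*)$, the distance of two points is $c(T^*)/2$ times the probability that a random diameter separates them. So for tours the expected distance is at most $c(T^*)/4$. The expected cost is thus at most $O^*+C^*+|\mathcal D|\,c(T^*)/(2\theta)$, which is at most $Z^*$ when $|\mathcal D|\le2\theta M$.

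Part (a) follows from Lemmas 3(a) and 4, since the relative gap is $\Omega(1/K^2)$ for fixed $r_0$. For $k$-CFL, take $k=|V|$.

For (b), let $\gamma$ be as in Lemma 3(b), and choose $\varepsilon_0<\gamma\kappa_0/16$, where $\kappa_0$ is the value of $\kappa$ at $r_0$. Suppose that the algorithm exists. Given a formula, let $t=\lceil N^\eta\rceil$, $m=t^b$ and $K=Lm=\Theta(r/\varepsilon)$. Choose the constant $\eta>0$ so small that both $K$ and the term $t^{O(1)}$ are $O(\sqrt N)$.

The instance of Lemma 4 has size $2^{O(N/K)}$, and a $(1+\varepsilon)$-approximation decides the formula. Since $K\ge N^\eta$, the total time is $2^{O(\sqrt N+N^{1-\eta\delta})}$. This contradicts (H). ∎

## 4 Connected Facility Location

We return to two-phase algorithms. Let $O_U$ and $C_U$ be the opening and connection cost of $U$. If $U$ is $\rho$-approximate, then
$$O_U+C_U\le\rho\,(O^*+C^*). \tag{6}$$
For SROB, $U$ serves every client at its own vertex, so (6) holds with $\rho=0$. We therefore allow $\rho\ge1$ or $\rho=0$.

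Let $\alpha$ be the positive root of $(7+8\rho)\alpha^2+(12+8\rho)\alpha=4$. Then $\alpha\le2/7$, and the quantity in (1) satisfies
$$R(\rho)=2+\rho+(1+\rho)\alpha=\frac{(2+\alpha)^2}{8\alpha}. \tag{7}$$

### 4.1 A Bad Example

**Lemma 5.** *For $\rho\ge1$, there are CFL instances with $\rho$-approximate solutions $U$ for which $Z(U)/Z^*$ is at least $R(\rho)-o(1)$ and $|\mathcal D|/M\to\infty$. For SROB the same holds with $R(0)$.*

*Proof.* Put
$$m=\frac{2+\alpha}{4\alpha},\qquad g=2m-1,\qquad h=\frac g{1+\rho}.$$
By continuity of the bounds below, we may treat these numbers and $\rho$ as rational. Let $M\ge2$ be such that $mM$ is an integer.

The graph is a tree. A center is joined to $N$ *hubs* by unit edges. Each hub is joined to $mM$ clients by edges of length $h$. Each client is joined to a *private facility* by an edge of length $\rho h$. The hubs are facilities too, and all opening costs are zero. For SROB, every vertex is a facility, and the private facility of a client is its own vertex.

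Let $U$ serve each client by its private facility. For $\rho\ge1$ this is $\rho$-approximate, since no client has a facility closer than $h$. Opening the hubs shows that $Z^*\le NM(1+mh)$.

Let $F\subseteq F_U$ be nonempty, and call a hub *used* if $F$ contains a facility below it. The clients of an unused hub pay $mM(h+2+g)$ in total.

Suppose that at least two hubs are used, and consider a hub with $K\ge1$ open facilities. The tree contains its unit edge and $K$ paths of length $g$. Its clients pay $h+g$ each, except for $K$ clients that pay $2h$ less. Since $Mg\ge2h$, the total for this hub is at least
$$M(1+g)+mM(h+g)-2h=mM(h+2+g)-2h.$$
If only one hub is used, we ignore its cost. In all cases,
$$Z(U)\ge(N-1)\bigl(mM(h+2+g)-2h\bigr).$$

As $N,M\to\infty$, the resulting lower bound on $Z(U)/Z^*$ tends to $m(h+2+g)/(1+mh)$. We have $2m-\alpha mg=(2+\alpha)^2/(8\alpha)$, so (7) gives
$$m(h+2+g)=(2m-\alpha mg)+\bigl(2+\rho+(1+\rho)\alpha\bigr)mh=R(\rho)(1+mh).\qquad∎$$

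For $\rho=1$, the simple choice $m=3$, $h=5/2$ already gives $57/17\approx3.3529$.

The example for $\rho=1$ does not rely on ties. Shorten the private edges slightly, and give all facilities a sufficiently small positive opening cost. Then $U$ is the unique optimum of the unconnected problem. It remains so if the opening costs are scaled by a factor fixed in advance. Hence the cost scaling used in [4] does not avoid the example.

### 4.2 Correlated Facility Sampling

We now combine the detouring scheme of [4] with the marks of Theorem 1.

**Lemma 6.** *For every instance and every $U$,*
$$Z(U)\le O_U+(1+\alpha)C_U+(2+\alpha)C^*+\frac{(2+\alpha)^2}{8\alpha}S^*.$$

*Proof.* Play the game on $T^*$ with $w=c$. Client $j$ is located at $\sigma^*(j)$ and has exit cost $g_j=\ell(\sigma^*(j),j)+\ell(j,\sigma_U(j))$. Put $\Gamma=\sum_jg_j=C^*+C_U$ and $p=\alpha/M\le1/3$. If we open $\sigma_U(Y)$, the opening cost is at most $O_U$ and the connection cost is at most $C^*+X(Y)$.

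Suppose first that $p|\mathcal D|<1$. Let $Y$ consist of one uniformly random client. Then no tree is needed. Each edge separates two independent random clients with probability at most $1/2$, so
$$E[X(Y)]\le\Gamma+|\mathcal D|\,c(T^*)/2\le\Gamma+S^*/(2\alpha).$$
This gives the claimed bound.

Otherwise, take $Y$ from Theorem 1. To connect $\sigma_U(Y)$, buy the edges of $T^*$ that have marked clients on both sides, and a path of length at most $g_k$ for each $k\in Y$. The paths have expected cost at most $Mp\Gamma=\alpha\Gamma$. An edge $e$ is bought with probability at most $\min\{1,m_e\}$. Hence
$$Z(U)\le O_U+C^*+(1+\alpha)\Gamma+M\sum_{e\in T^*}\Bigl(\min\{1,m_e\}+\frac{2\lambda(m_e)}\alpha\Bigr)c(e).$$

If $m_e\le\beta$, the coefficient of $c(e)$ in the sum is at most
$$\max_m\Bigl(m+\frac{2m(1-m)}\alpha\Bigr)=\frac{(2+\alpha)^2}{8\alpha}.$$
If $m_e>\beta$, it is at most $1+1/(4\alpha)$. This is no larger, because $\alpha\le2-\sqrt2$. ∎

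We can now prove our main result.

**Theorem 3.** *For every $\rho\ge1$, the supremum of $Z(U)/Z^*$ over all CFL instances and all $\rho$-approximate solutions $U$ equals $R(\rho)$. In particular, it is $(25+8\sqrt{10})/15$ for optimal $U$.*

*Proof.* Lemma 5 gives the lower bound. By Lemma 6, (6) and (7),
$$Z(U)\le(1+\alpha)\rho\,O^*+\bigl(2+\rho+(1+\rho)\alpha\bigr)C^*+R(\rho)S^*\le R(\rho)Z^*.\qquad∎$$

The same proof with $\rho=0$ gives the following.

**Corollary 1.** *For SROB, opening facilities at clients only increases the optimal cost by a factor of at most $16/7$, and this factor is tight.*

## 5 Extensions

### 5.1 Connected $k$-Facility Location

Here $U$ is a $\rho$-approximate solution of the unconnected $k$-facility location instance. Inequality (6) still holds, and every subset of $F_U$ has at most $k$ facilities. So the upper bound carries over. Lemma 5 applies with $k=|\mathcal D|$.

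**Corollary 2.** *Theorem 3 also holds for $k$-CFL.*

The ratio 6.85 in [4] uses a black box with $\rho=4$. From this guarantee alone, no two-phase algorithm can obtain a ratio below $R(4)\approx6.42$.

### 5.2 Tour-Connected Facility Location

For tours, a cycle takes the place of the star. Define
$$Q(\rho)=\frac{3+\rho+\sqrt{(1+\rho)(3+\rho)}}2,$$
so that $Q(1)=2+\sqrt2$. The number $Q=Q(\rho)$ satisfies
$$(Q-1)(Q-2-\rho)=(1+\rho)/2. \tag{8}$$

**Theorem 4.** *Let $\rho\ge1$. For every tour-CFL instance and every $\rho$-approximate $U$,*
$$Z(U)\le\bigl(Q(\rho)+2(1+\rho)M/|\mathcal D|\bigr)Z^*.$$
*There are instances with $|\mathcal D|/M\to\infty$ and $\rho$-approximate solutions $U$ for which $Z(U)/Z^*\ge Q(\rho)-o(1)$.*

*Proof.* For the upper bound, let $\alpha_0=1/(4(Q-1))$, $K=\lceil\alpha_0|\mathcal D|/M\rceil$ and $\alpha'=KM/|\mathcal D|$. Represent the clients by consecutive unit arcs of a circle, in the order in which $T^*$ visits their facilities. Place $K$ equally spaced points on the circle with a uniformly random offset, and mark the clients whose arcs contain a point.

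Define $g_k$ and $\Gamma$ as in Lemma 6. Open $\sigma_U(k)$ for every marked $k$, and reach it from $T^*$ by a detour of length at most $2g_k$. The expected cost of the tour is at most $S^*+2\alpha'\Gamma$.

Each client picks a uniform position in its arc and is routed along $T^*$ to the owner of the nearest point. Its displacement is uniform on $[-|\mathcal D|/(2K),\,|\mathcal D|/(2K)]$, independently of its position. So, in expectation, each client receives one client, and each boundary between consecutive arcs is crossed $|\mathcal D|/(4K)$ times. The expected connection cost is thus at most $C^*+\Gamma+S^*/(4\alpha')$. With (6) we obtain
$$Z(U)\le\bigl(1+(1+\rho)(1+2\alpha')\bigr)(O^*+C^*)+\Bigl(1+\frac1{4\alpha'}\Bigr)S^*.$$
By (8), both coefficients equal $Q$ when $\alpha'=\alpha_0$. The bound follows from $\alpha_0\le\alpha'\le\alpha_0+M/|\mathcal D|$.

For the lower bound, take a cycle of $N$ hubs with unit edges. Attach one client to each hub by an edge of length $h=\eta M$, where $\eta=2(Q-1)^2/(1+\rho)$. Define the facilities and $U$ as in Lemma 5, and put $g=(1+\rho)h$. Then $Z^*\le NM(1+\eta)$.

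Suppose that $K$ private facilities are open. Their hubs divide the cycle into $K$ gaps. In a gap of length $y$, the clients travel a total distance of at least $(y^2-1)/4$ along the cycle. If some gap is longer than $N/2$, the cost is $\Omega(N^2)$, which exceeds $QZ^*$ when $N$ is large compared with $M$. Otherwise the tour has length at least $N+2Kg$, and the cost is at least
$$M(N+2Kg)+N(h+g)-2hK+\frac{N^2}{4K}-\frac K4\ \ge\ N\Bigl(M+h+g+\sqrt{2Mg-2h-\tfrac14}\Bigr).$$
Let $N\to\infty$ and then $M\to\infty$. The lower bound on the ratio tends to
$$\frac{1+(2+\rho)\eta+2(Q-1)}{1+\eta}.$$
This equals $Q$, because $(Q-2-\rho)\eta=Q-1$ by (8). ∎

## 6 Conclusions

We determined how much is lost by fixing the candidate facilities before considering connectivity. We also gave conditional evidence that the approximation scheme for bounded $|\mathcal D|/M$ cannot be made substantially faster.

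Our marks are constructed from the optimal core. We leave open how closely a polynomial-time selection rule can approach $R(\rho)$. For tours we determined the loss only as $|\mathcal D|/M\to\infty$, and its exact value for bounded $|\mathcal D|/M$ is also open.

## Appendix

*Proof of Lemma 3.* (a) We reduce from multicolored clique with $h$ colors, which is NP-hard, and W[1]-hard with parameter $h$ [5]. Identify the vertices with distinct vectors in $\mathbb F_2^d$, where $d$ is logarithmic in their number. For every ordered pair $(i,i')$ of distinct colors, every $z\in\mathbb F_2^d$ and every $b\in\mathbb F_2$, create an element $(i,i',z,b)$.

There is a group for each color and a group for each unordered pair of colors.

- A vertex $v$ of color $i$ gives a set in group $i$. It contains $(i,i',z,\langle z,v\rangle)$ for all $i'$ and $z$.
- An edge $vv'$ with colors $i,i'$ gives a set in group $\{i,i'\}$. It contains $(i,i',z,1+\langle z,v\rangle)$ and $(i',i,z,1+\langle z,v'\rangle)$ for all $z$.

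Add groups with a single set until $K$ is a multiple of the given integer. Finally, give each group $2^d$ private elements, contained in all of its sets. Then $|\mathcal U|\le5K2^d$. If a group is empty or an element lies in no set, there is no clique, so we may exclude these cases.

A clique yields a cover. Suppose that there is no clique. A family of at most $(1+\frac1{10K})K$ sets has at most $K$ members. If it omits a group, it misses $2^d$ elements. Otherwise it has exactly one set per group, and some chosen edge disagrees with a chosen vertex. Two distinct vectors have different inner products with half of all $z$, so at least $2^{d-1}\ge|\mathcal U|/(10K)$ elements are missed.

(b) We use Dinur's quasi-linear PCP theorem [3] in its bounded-occurrence form. There are constants $\gamma_0>0$ and $\Delta$, and a polynomial-time map from 3SAT formulas with $N_0$ clauses to 3SAT formulas with $N\le N_0\log^{O(1)}N_0$ variables, each occurring in at most $\Delta$ clauses. The map preserves satisfiability. If the input is unsatisfiable, every assignment violates at least $\gamma_0N$ clauses of the output. By taking disjoint copies, we may assume $N\ge N_0$.

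Split the variables into $K$ groups of size at most $\lceil N/K\rceil$. Each group occurs in at most $B=\Delta\lceil N/K\rceil\le2\Delta N/K$ clauses. The universe consists of the clauses and $B$ private elements per group, so $|\mathcal U|\le3\Delta N$. Each assignment to the variables of a group gives a set, which contains the clauses it satisfies and the private elements of the group. A satisfying assignment yields a cover.

Suppose that the formula is unsatisfiable, and let $\gamma=\gamma_0/(5\Delta)$. Consider a family of at most $(1+\gamma)K$ sets that omits $y$ groups. Pick one of its sets from each remaining group. These sets extend to an assignment, so they miss at least $\gamma_0N$ clauses. At most $\gamma K+y$ further sets remain, and each covers at most $B$ clauses. The omitted groups leave $yB$ private elements uncovered. Hence the number of missed elements is at least
$$\gamma_0N-(\gamma K+y)B+yB\ \ge\ \gamma_0N-2\gamma\Delta N\ =\ 3\gamma\Delta N\ \ge\ \gamma|\mathcal U|.\qquad∎$$
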